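# DP-PSI Revisited: Receiver Privacy from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private set intersection (PSI), even the size of the intersection can reveal whether a particular user is present. The DP-PSI protocol of Du, Ji, Cui, Zhang, Lu and Duan addresses this by having the receiver subsample its set. Their main theorem states that the size of the subsampled intersection is differentially private (DP) once the true intersection is large. Its proof passes through four auxiliary mechanisms, a nine-case analysis and two concentration bounds. We prove the theorem by conditioning on an arbitrary output event and applying Jensen's inequality once to the number of dropped records. The proof uses no binomial coefficients and no tail bounds, and it gives both directions of the DP inequality together. It covers every sampling rate in $(0,1)$, with a smaller $\epsilon$, a smaller $\delta$ and a weaker size requirement. As a by-product, we treat a sender who also sees the size of the subsample. A large intersection is then insufficient, but the same guarantee holds if the receiver has at least as many unmatched records as matched ones.

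***Index terms*—** PSI, differential privacy, subsampling, Jensen's inequality

## I. Diffie-Hellman Based PSI Preliminaries

A sender holds a finite set $X$, a receiver holds a finite set $Y$, and $I\triangleq X\cap Y$. In Diffie-Hellman based PSI [1], the parties hash their records into a group with a function $\mathsf H$ and apply secret exponents $a$ and $b$ in turn. A common record $z$ yields the same value $\mathsf H(z)^{ab}$ on both sides, so matches can be found without exchanging plaintexts.

Du et al. [2] add randomization to this protocol to protect the matched records as well. Our subject is their guarantee for the receiver [2, Theorem 11]. It is a statement about a random count, and its proof needs no cryptographic assumption. We do not revisit their simulation argument or their randomized-response guarantee for the sender.

Logarithms are natural. We use the conventions $0^0=1$ and $0\log 0=0\log(1/0)=0$.

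## II. DP-PSI Protocol and Its Privacy Definition

As in [2], two sets are *neighbors* if one arises from the other by replacing one record. The privacy parameters will depend on $|I|$, so we state DP [3] at a given input.

**Definition 1.** Fix $X$. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP at $Y$* if, for every neighbor $Y'$ of $Y$ and every set $T$ of outputs,

$$\Pr[\mathcal M(X,Y)\in T]\le e^{\epsilon}\Pr[\mathcal M(X,Y')\in T]+\delta,$$

and the same inequality holds with $Y$ and $Y'$ exchanged.

No size condition will be imposed on $Y'$. The definition is vacuous for $\delta\ge1$, so we take $0<\delta<1$.

### A. DP-PSI Protocol

Let $p\in(0,1)$ be the receiver's sampling rate, written $p_{\mathsf y}$ in [2]. In outline, the protocol has four steps.

1. The sender transmits its records, blinded with $a$.
2. The receiver keeps each record of $Y$ independently with probability $p$, obtaining $\mathsf Y_{\mathsf{sub}}$. It transmits these records blinded with $b$. It also returns the sender's list, blinded again and shuffled.
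3. The sender finds the matches among the doubly blinded values and reports a randomized list of their positions.
4. The receiver outputs the records of $\mathsf Y_{\mathsf{sub}}$ at those positions.

Theorem 11 of [2] identifies the receiver's privacy with that of the mechanism

$$\mathcal M_{\mathsf Y}(X,Y)\triangleq|X\cap\mathsf Y_{\mathsf{sub}}|\sim\operatorname{Bin}(|I|,p).$$

*Remarks:*

1. This mechanism is Algorithm 1 of [2]. The printed pseudocode tosses a second coin for each sampled record, which the protocol does not do. Reading it literally replaces $p$ by $p^2$. Our result covers that reading too, because the bound (3) below improves as $p$ decreases.
2. The leakage profile in [2] also lists $|\mathsf Y_{\mathsf{sub}}|$. Releasing both counts is a different mechanism, which we treat in Section III-B.

## III. DP Analysis

### A. $\mathcal M_{\mathsf Y}$: Privacy for $Y$

Replacing one record changes $|I|$ by at most one. We therefore fix a set $T$ of outputs and compare consecutive values of

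$$P_N\triangleq\Pr[\operatorname{Bin}(N,p)\in T].$$

*Proof sketch:*

- In the *first step*, we express $P_{N-1}/P_N$ through the mean number of dropped records, given that the output lies in $T$.
- In the *second step*, we show that only an unlikely event can move this mean far in either direction.

*First Step:* Subsample $N$ records. Let $E$ be the event that the number kept lies in $T$. Let $D$ be the number dropped, with mean $\mu\triangleq(1-p)N$. Given that one specified record is dropped, $E$ has probability $P_{N-1}$. Summing over the $N$ records gives

$$\mathbb E[D\,\mathbf 1_E]=\mu P_{N-1}.\tag{1}$$

This is the binomial likelihood ratio used by Bharadwaj and Cormode [4, Lemma 1], written for an event instead of a single output.

*Second Step:* An event that strongly biases many independent coins must be rare. This is the principle behind Chang's inequality, also called the level-1 inequality; see [5] and the references there. Combining it with (1) gives the following lemma, proved from scratch in Appendix A.

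**Lemma 2.** *For every $N\ge1$, $p\in(0,1)$ and $T\subseteq\mathbb Z$,*

$$(1-p)N\left(\sqrt{P_{N-1}}-\sqrt{P_N}\right)^2\le P_N\log\frac1{P_N}.\tag{2}$$

The left side of (2) does not depend on which probability is larger, so one argument gives both DP inequalities. Put $L\triangleq\log\frac4\delta$ and, for $(1-p)m>L$,

$$\epsilon^*(m)\triangleq-2\log\left(1-\sqrt{\frac{L}{(1-p)m}}\right).\tag{3}$$

Part (b) of the next theorem is Theorem 11 of [2]. The proof is in Appendix B.

**Theorem 3.** *Let $p,\delta\in(0,1)$.*

*(a) If $(1-p)|I|>L$, then $\mathcal M_{\mathsf Y}$ is $(\epsilon^*(|I|),\delta/4)$-DP at $Y$.*

*(b) In particular, if*

$$|I|>\frac{\left(\sqrt{\frac12\log\frac2\delta}+\sqrt{\frac12\log\frac2\delta+16(1-p)L}\right)^2}{16(1-p)^2},\tag{4}$$

*then $\mathcal M_{\mathsf Y}$ is $(\epsilon_{\mathsf y},\delta)$-DP at $Y$, where*

$$\epsilon_{\mathsf y}=\frac{2\sqrt{tL}+1}{t-\sqrt{tL}},\qquad t=(1-p)|I|-\sqrt{\frac{|I|}{8}\log\frac2\delta}.\tag{5}$$

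Since $\epsilon^*$ is decreasing, a public lower bound on $|I|$ gives one guarantee for all inputs that meet it.

### B. $\mathcal M_{\mathsf{recv}}$: Privacy for $Y$ Under Both Counts

Now consider the full leakage profile

$$\mathcal M_{\mathsf{recv}}(X,Y)\triangleq\big(|\mathsf Y_{\mathsf{sub}}|,\ |X\cap\mathsf Y_{\mathsf{sub}}|\big).$$

No lower bound on $|I|$ alone makes this mechanism private. Take $Y=X$, and form $Y'$ by replacing one record with a record outside $X$. The two counts differ with probability $0$ under $Y$ and with probability $p$ under $Y'$. Hence no finite $\epsilon$ works when $\delta<p$. The same obstruction is noted for fixed-size samples in [4, Section 3.2].

Theorem 11 of [2] must therefore be read as a statement about $\mathcal M_{\mathsf Y}$. It extends to both counts when the unmatched records are also numerous. Appendix C proves this extension, which is not needed for Theorem 3.

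**Theorem 4.** *Let $p,\delta\in(0,1)$ and $m=\min\{|I|,|Y\setminus X|\}$. If $(1-p)m>L$, then $\mathcal M_{\mathsf{recv}}$ is $(\epsilon^*(m),\delta)$-DP at $Y$. In particular, Theorem 3(b) holds for $\mathcal M_{\mathsf{recv}}$ with $m$ in place of $|I|$.*

## IV. Evaluations

Table I evaluates (5) and (3) at $p=0.9$ and $\delta=10^{-6}$. For these parameters, condition (4) requires $|I|\ge432$, whereas Theorem 3(a) requires $|I|\ge153$.

| Intersection size | $\epsilon_{\mathsf y}$ of [2], with $\delta$ | $\epsilon^*$, with $\delta/4$ |
|:-:|:-:|:-:|
| $500$ | 14.3 | 1.60 |
| $10^3$ | 2.16 | 0.99 |
| $10^4$ | 0.31 | 0.26 |
| $10^5$ | 0.083 | 0.080 |

*Table I. Privacy guarantees for $\mathcal M_{\mathsf Y}$, rounded.*

We next compare the proofs. Du et al. [2, Appendices B–F] rewrite subsampling as selecting records at rate $2(1-p)$ and tossing a fair coin for each one selected. They analyze the coins in nine cases, then randomize the selected set, and then randomize its size. Hoeffding's inequality is used twice, and the rewriting is defined only for $p\ge1/2$. Appendices A and B below replace this whole argument.

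That sampling alone can protect large counts was known before [2]; see Li, Qardaji and Su [6]. The closest short argument we know is that of Bharadwaj and Cormode [4, Theorem 1]. They compute the ratio of two binomial mass functions, locate the outputs where it is too large, and bound that tail by the Chernoff–Hoeffding inequality. For the opposite direction they assume $p\le1-e^{-\epsilon}$, which fails here when $p$ is fixed and $|I|$ is large. Their method can be adapted by bounding a second tail under the other distribution and checking each tail against (5).

Our proof uses the same generating function as Chernoff's method, but applies it to the tested event itself, at a parameter determined by that event. There are then no exceptional outputs to locate and no separate directions to estimate. The only inequalities used for Theorem 3 are Jensen's and $\log x\le x-1$.

## Appendix

### A. Proof of Lemma 2

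If $P_N=0$, then $P_{N-1}=0$ by (1), and (2) holds. Otherwise put $u=\sqrt{P_{N-1}/P_N}$, so that (1) reads $\mathbb E[D\mid E]=\mu u^2$. By Jensen's inequality for $x\mapsto u^x$ and the independence of the coins,

$$P_N\,u^{\mu u^2}\le P_N\,\mathbb E[u^D\mid E]\le\mathbb E[u^D]=\big(1+(1-p)(u-1)\big)^N\le e^{\mu(u-1)}.$$

(If $u=0$, then $D=0$ on $E$ and the first step is an equality.) Taking logarithms and using $u\log u\ge u-1$ gives

$$\log\frac1{P_N}\ge\mu\,(u^2\log u-u+1)\ge\mu\,(u-1)^2.$$

Multiplying by $P_N$ gives (2). ∎

### B. Proof of Theorem 3

(a) Put $s=\sqrt{L/((1-p)|I|)}<1$. Fix a neighbor $Y'$ and a set $T$, and let $\alpha\ge\beta$ be the probabilities of $T$ under the two inputs. It suffices to show that $\alpha\le(1-s)^{-2}\beta$ whenever $\alpha\ge\delta/4$.

If the two intersections have the same size, then $\alpha=\beta$. Otherwise $\{\alpha,\beta\}=\{P_{N-1},P_N\}$ for some $N\ge|I|$. Since $\alpha\ge\delta/4$ and $L>1$, every $x\in[0,\alpha]$ satisfies

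$$x\log\frac1x=x\log\frac\alpha x+x\log\frac1\alpha\le(\alpha-x)+xL\le\alpha L.\tag{6}$$

Taking $x=P_N$ and applying Lemma 2 gives $\sqrt\alpha-\sqrt\beta\le s\sqrt\alpha$. This is $\alpha\le(1-s)^{-2}\beta$.

(b) View $t-L$ as a quadratic in $\sqrt{|I|}$. The right side of (4) is the square of its positive root, so (4) says that $t>L$. As $(1-p)|I|\ge t$, part (a) applies with $s\le\sqrt{L/t}<1$. Finally,

$$\epsilon^*(|I|)=2\log\frac1{1-s}\le\frac{2s}{1-s}\le\frac{2\sqrt{tL}}{t-\sqrt{tL}}<\epsilon_{\mathsf y}.\qquad∎$$

### C. Proof of Theorem 4

Divide the records into two classes according to membership in $X$. The law of the output depends only on the two class sizes. We may therefore assume that $Y'$ replaces a record of one class by a record of the other.

Let $U=Y\cup Y'$. Each class has at least $m$ records in $U$. Deleting any record of one class from $U$ gives the class sizes of $Y$, and deleting any record of the other gives those of $Y'$.

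Fix $T$, and let $\alpha\ge\beta$ be its probabilities under the two inputs. Number the classes so that deletion from class 1 gives $\alpha$. Put $\mu=(1-p)m$ and $w=1-\sqrt{L/\mu}\in(0,1)$. It suffices to derive a contradiction from

$$\alpha>\delta\quad\text{and}\quad\beta<w^2\alpha.$$

Run the mechanism on $U$. Let $E$ be the event that the output lies in $T$, and let $\gamma=\Pr[E]$. Mark $m$ records in each class, and let $D_1,D_2$ count the marked records dropped from the two classes. As in (1),

$$\mathbb E[D_1\mathbf 1_E]=\mu\alpha,\qquad\mathbb E[D_2\mathbf 1_E]=\mu\beta.$$

In particular $\gamma>0$. For $u,v>0$, Jensen's inequality and independence give

$$\gamma\,u^{\mu\alpha/\gamma}v^{\mu\beta/\gamma}\le\mathbb E[u^{D_1}v^{D_2}]\le e^{\mu(u+v-2)},$$

and hence

$$\log\frac1\gamma\ge\mu\left(\frac{\alpha\log u+\beta\log v}{\gamma}+2-u-v\right).\tag{7}$$

First take $v=w$ and $u=(1/w)^{w^2}$. Then $\alpha\log u+\beta\log v=(w^2\alpha-\beta)\log(1/w)>0$. The weighted AM–GM inequality gives $u\le w+1-w^2$, so $2-u-v\ge(1-w)^2=L/\mu$. Thus (7) yields $\gamma\le\delta/4$.

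Next take $v=1$ and $u=\sqrt{\alpha/\gamma}$. As in Appendix A, (7) gives

$$\mu\,(\sqrt\alpha-\sqrt\gamma)^2\le\gamma\log\frac1\gamma.$$

The left side exceeds $L\delta/4$, because $\mu>L$, $\alpha>\delta$ and $\gamma\le\delta/4$. The right side is at most $L\delta/4$, by (6) with $\delta/4$ in place of $\alpha$. This contradiction proves the first claim. The second follows from the calculation in Appendix B(b), with $m$ in place of $|I|$. ∎
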